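# A Head Start Suffices: A Short Proof for Stochastic Bandits under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits stochastic multi-armed bandits in which an attacker alters each reward after seeing the pulled arm. Wang et al. (2024) state that regret $\tilde O(\sqrt{KT}+KC^2)$ is attainable without knowing the total attack $C$, where $K$ is the number of arms and $T$ is the horizon. We give a half-page proof of the stronger bound $\max\{5\sqrt{KT\log(3/\delta)},\,KC^2\}$ on the realized regret, valid with probability $1-\delta$ for every $C$. The algorithm is greedy, with a fixed head start added to each arm's reward total. The proof applies a maximal inequality to the optimal arm and adds up the greedy rule at each arm's last pull. All the other gap-independent rates of Wang et al. follow by changing one parameter. We also show that their phase elimination algorithm needs a corrected parameter to meet the stated bound, and we prove the corrected statement.

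## 1 Introduction

Bandit learning with altered rewards is studied against two kinds of adversary. A *corrupting* adversary commits to its changes before the learner acts (Lykouris et al., 2018). An *attacking* adversary waits to see the action (Jun et al., 2018). Wang et al. (2024) developed regret bounds for multi-armed bandits (MAB) against the second kind, using successive elimination, stopping rules, phases and model selection. This paper shows that one greedy rule gives all their gap-independent rates.

**Stochastic MAB with an unknown attack.** Our target is their main result for an unknown budget, Theorem 9. (All references are to the arXiv version of August 2024.) It gives a learner that does not know $C$ and, with probability $1-\delta$, has realized regret

$$R_T=O\Big(\sqrt{KT\log(K\log T/\delta)}+\sqrt T\log T+KC\log T+KC^2\Big).\tag{1}$$

The same expression with $\delta=K/T$ bounds the pseudo-regret.

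**Contributions.** The complete proof of a bound stronger than (1) consists of §4.1 and the first paragraph of §5.1. Table 1 lists what it yields.

*Known attack budget case.* In §4.1 we bound the collected reward of a head-start greedy algorithm directly. The argument needs no confidence intervals for suboptimal arms, no reward gaps, no bounds on pull counts and no conversion from pseudo-regret. For completeness, §4.2 also covers the gap-dependent bound of Wang et al.

*Unknown attack budget case.* In §5 we run the same algorithm with a fixed input budget. This replaces both the phase analysis and the model selection theorem used by Wang et al.

*The original algorithm.* Wang et al. state (1) for their algorithm PE-WR. In §3 we show that this literal statement fails when $K$ grows, because one cap is too small. Proposition 5 proves (1) for the printed algorithm on the range $C\le\sqrt T/K$ that their proof treats, and for all $C$ once the cap is corrected. The main proof does not use these two results.

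**Table 1.** Gap-independent bounds, with $\ell=\log(3/\delta)$. The last row is for pseudo-regret and $C\ge1$. The other rows are for realized regret with probability $1-\delta$.

| Case | Wang et al. (2024) | This paper |
|---|---|---|
| Known $C$, additive | $O(\sqrt{KT\log(KT/\delta)}+KC)$ | $O(\sqrt{KT\ell}+KC)$ |
| Known $C$, multiplicative | $O(\sqrt{KT(\log(KT/\delta)+C)})$ | $O(\sqrt{KT(\ell+C)})$ |
| Unknown $C$, additive | (1) | $O(\sqrt{KT\ell}+KC^2)$ |
| Unknown $C$, multiplicative | $\tilde O(KC\sqrt T)$, $\tilde O(\sqrt{KC}\,T^{2/3})$ | $O(C\sqrt{KT})$, $O(\sqrt{KC}\,T^{2/3})$ |

**Extended literature review.**

*Robustness with a known budget.* Widening confidence intervals to absorb the budget goes back to Lykouris et al. (2018). Bogunovic et al. (2021) and Kang et al. (2023) use it against attacks on linear and Lipschitz bandits. Xu et al. (2026) obtain expected regret $O(\sqrt{KT\log K}+KC)$ with a robust Thompson sampler.

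*Robustness with an unknown budget.* The phase schedule of PE-WR follows Bogunovic et al. (2021). The alternative of fixing a guess for $C$, and accepting linear regret above it, is due to He et al. (2022). We borrow it in §5. The shortest route we know from earlier work combines this guess with successive elimination. That route builds confidence intervals for all arms, shows that the optimal arm survives, bounds each pull count, splits the arms by gap, and converts to realized regret. It also leaves a term $\sqrt{KT\log(KT/\delta)}$, which can exceed (1), for example when $K=\lceil\log^2T\rceil$ and $C=0$. Our contribution is the argument of §4.1, which replaces those steps and removes that logarithm.

*Index policies without attacks.* Bonuses inversely proportional to the pull count appear in Liu et al. (2019) and Simchi-Levi et al. (2022), and Zhou et al. (2026) study related regularized greedy rules. We therefore claim no novelty for the form of the index. Tracking the lowest index of the optimal arm is familiar from the analysis of MOSS (Lattimore and Szepesvári, 2020, Chapter 9), and resembles the prevailing charge of Weber (1992). Bayati et al. (2020) use ruin probabilities to analyze greedy play with many arms.

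## 2 Model: MAB with Adversarial Attacks

There are $K\ge2$ arms and $T\ge\max\{K,5\}$ rounds; shorter horizons are trivial. In round $t$ the learner picks an arm $I_t$. A reward vector $(X_{k,t})_k\in[0,1]^K$ is then drawn from a fixed distribution, independently of $I_t$ and the past. The attacker sees $I_t$ and $X_{I_t,t}$, and shows the learner a real number $\tilde X_{I_t,t}$.

Arm $k$ has mean $\mu_k$. The optimal arm $k^*$ has mean $\mu^*$, and $\Delta_k=\mu^*-\mu_k$. Uniqueness of $k^*$ is needed only in §4.2. The attack satisfies

$$\sum_{t=1}^T|X_{I_t,t}-\tilde X_{I_t,t}|\le C.$$

When $C$ is an input or appears in a pseudo-regret bound, it is a deterministic budget. Elsewhere it may be the random total attack itself.

**Regret objective.** The realized regret and the pseudo-regret are

$$R_T=\max_k\sum_{t=1}^T(X_{k,t}-X_{I_t,t}),\qquad \bar R_T=\mathbb E\Big[T\mu^*-\sum_{t=1}^TX_{I_t,t}\Big].$$

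Both are at most $T$.

**Probabilistic tools.** We use three textbook facts (see Lattimore and Szepesvári, 2020).

- *Hoeffding's lemma.* If $Z$ lies in an interval of length $w$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2w^2/8}$ for all real $\lambda$.
- *Hoeffding's inequality.* A sum of $n$ martingale differences, each conditionally confined to an interval of length $w$, exceeds $x>0$ with probability at most $e^{-2x^2/(nw^2)}$.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $y>0$ with probability at most $1/y$.

## 3 A Lower Bound for PE-WR

This section explains why (1) requires a change of algorithm, or at least of a parameter. Let $H=\lceil\log_2T\rceil-1$ and $\Lambda=\log(2KH/\delta)$. The algorithm PE-WR with cap $c$ starts with all arms active. In phase $h=0,1,\dots$, with active set $\mathcal S_h$, it sets

$$n_h=2^hK/|\mathcal S_h|,\qquad \hat C_h=\min\{c,2^{H-h-1}\},$$

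and pulls each active arm $\lceil n_h\rceil$ times. It then discards every arm whose observed mean in that phase trails the leader's by more than $2(\sqrt{\Lambda/n_h}+\hat C_h/n_h)$.

Wang et al. take $c=\sqrt T/K$ and treat (1) as trivial for $C>c$. However, $KC^2$ reaches $T$ only at $C=\sqrt{T/K}$, and the bound can fail between these two values.

**Proposition 1.** *Let $K$ be sufficiently large, $T=K^4$ and $\delta\in[1/T,1)$. There are an instance and an attack with $C\le32K$ on which PE-WR with $c=\sqrt T/K$ has $R_T=\bar R_T\ge(K^4-32K)/2$. For these parameters, the right side of (1) is $O(K^3)$.*

The proof is in Appendix A.

## 4 Algorithms with Known Attack Budget

We derive the gap-independent bounds in §4.1 and treat the gap-dependent bound in §4.2.

### 4.1 HS-Greedy: An Algorithm with Gap-Independent Upper Bounds

Let $N_k$ be the current number of pulls of arm $k$, and let $\tilde S_k$ be the sum of its observed rewards. Algorithm 1 credits every arm with the same head start $B$. One part of $B$ covers the attack, and the other covers bad luck on the optimal arm.

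> **Algorithm 1. HS-Greedy: Greedy with a Head Start**
>
> **Input:** $K$, $T$, input budget $\hat C\ge0$, confidence parameter $\ell\ge1$.
>
> 1. Set $a=\sqrt{T\ell/K}$ and $B=\hat C+a$.
> 2. Pull each arm once.
> 3. In every later round, pull an arm with the largest index $(\tilde S_k+B)/N_k$.

**Step 1: the optimal arm.** Let $m_t$ be the number of pulls of $k^*$ in rounds $1,\dots,t$, and let

$$D_t=\sum_{s\le t:\,I_s=k^*}(\mu^*-X_{k^*,s}).$$

Let $\varepsilon\ge0$ be the least number such that $D_t\le a+\varepsilon m_t$ for all $t\le T$. For any $x>0$, Hoeffding's lemma with $\lambda=8x$ shows that $\exp(8x(D_t-xm_t))$ is a supermartingale started at $1$. If $\varepsilon>x$, it exceeds $e^{8ax}$ at some time. Ville's inequality therefore gives

$$\mathbb P(\varepsilon>x)\le e^{-8ax}.\tag{2}$$

**Step 2: the last pulls.** Suppose $C\le\hat C$. After every round $t$,

$$\tilde S_{k^*}+B\ \ge\ \mu^*m_t-D_t-C+B\ \ge\ (\mu^*-\varepsilon)m_t.$$

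So the index of $k^*$ is never below $\mu^*-\varepsilon$. By the greedy rule, any arm $k$ that is about to be pulled satisfies

$$\tilde S_k+B\ge(\mu^*-\varepsilon)N_k.$$

This also holds before a first pull, where it reads $B\ge0$.

Take this inequality just before the *last* pull of each arm, and add over the $K$ arms. The counts add up to $T-K$. The sums $\tilde S_k$ cover disjoint rounds and raw rewards are nonnegative, so these sums add up to at most $\sum_tX_{I_t,t}+C$. Hence

$$\sum_{t=1}^TX_{I_t,t}+C+KB\ \ge\ (\mu^*-\varepsilon)(T-K)\ \ge\ T\mu^*-K-T\varepsilon.$$

Write $\rho=\sqrt{KT\ell}$, so that $Ka=\rho$ and $K\le\rho$. Rearranging gives

$$T\mu^*-\sum_{t=1}^TX_{I_t,t}\ \le\ T\varepsilon+2\rho+(K+1)\hat C.\tag{3}$$

**Step 3: the regret.** By (2), $\mathbb E[T\varepsilon]\le T/(8a)\le\rho/8$, so taking expectations in (3) bounds $\bar R_T$.

For $R_T$, (2) with $x=\ell/(8a)$ gives $\mathbb P(T\varepsilon>\rho/8)\le e^{-\ell}$. Hoeffding's inequality bounds the benchmark:

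$$\mathbb P\Big(\max_k\sum_tX_{k,t}>T\mu^*+\rho/\sqrt2\Big)\le Ke^{-K\ell}\le e^{-\ell}.$$

Since $2+1/8+1/\sqrt2<3$, we have proved the following theorem.

**Theorem 2.** *With probability at least $1-2e^{-\ell}$, HS-Greedy satisfies*

$$R_T\le3\sqrt{KT\ell}+(K+1)\hat C\qquad\text{whenever }C\le\hat C.$$

*For a budget $C\le\hat C$, the pseudo-regret $\bar R_T$ obeys the same bound.*

Taking $\hat C=C$ and $\ell=\log(3/\delta)$ gives the first row of Table 1. The second row follows because $R_T\le T$ and $\min\{T,(K+1)C\}\le\sqrt{2KTC}$. Taking $\ell=1$ gives $\bar R_T=O(\sqrt{KT}+KC)$, which matches the lower bound of Wang et al. (2024, Proposition 2) up to a constant.

### 4.2 SE-WR: An Algorithm with Gap-Dependent Upper Bound

A fixed head start does not adapt to large gaps, so for logarithmic regret we keep the algorithm SE-WR analyzed by Wang et al. Let $L=\log(2KT/\delta)$ and $b(n)=\sqrt{nL}+C$. The algorithm sweeps through the active arms, pulling each once. After sweep $n$, it discards every arm whose observed sum trails that of the active leader by more than $2b(n)$.

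**Theorem 3** (Wang et al., 2024, Theorem 6). *With probability at least $1-\delta$, SE-WR satisfies*

$$R_T\le35\sum_{k\ne k^*}L/\Delta_k+16KC.$$

*With $\delta=K/T$, it satisfies $\bar R_T=O(\sum_{k\ne k^*}\log T/\Delta_k+KC)$.*

The proof is in Appendix B. Its bound on pull counts is the standard one. The only difference is the passage to realized regret, which we obtain from a single exponential moment.

## 5 Algorithms with Unknown Attack Budget

Following He et al. (2022), we fix $\hat C$ at the attack level where the desired bound reaches $T$.

### 5.1 An Additive Upper Bound

Take $\hat C=\sqrt{T/K}$. If $C\le\hat C$, Theorem 2 applies, and $(K+1)\hat C\le2\sqrt{KT}$. If $C>\hat C$, both regrets are at most $T<KC^2$. This proves the main theorem.

**Theorem 4.** *HS-Greedy with $\hat C=\sqrt{T/K}$ and $\ell=\log(3/\delta)$ satisfies, against every attack and with probability at least $1-\delta$,*

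$$R_T\le\max\Big\{5\sqrt{KT\log(3/\delta)},\ KC^2\Big\}.$$

*With $\ell=1$, it satisfies $\bar R_T\le\max\{5\sqrt{KT},\,KC^2\}$.*

Since $K\log T\ge3$, Theorem 4 implies (1) and its pseudo-regret version. It also removes both middle terms of (1), and the factor $K\log T$ inside the logarithm.

The same value $\sqrt{T/K}$ repairs the original algorithm, as we prove in Appendix C.

**Proposition 5.** *Let $0<c\le\sqrt{T/K}$. With probability at least $1-\delta$, PE-WR with cap $c$ satisfies $R_T\le85\sqrt{KT\Lambda}+2C^2$ whenever $C\le c$. Consequently, (1) and its pseudo-regret version hold for $c=\sqrt T/K$ when $C\le\sqrt T/K$, and for $c=\sqrt{T/K}$ with no restriction on $C$.*

### 5.2 Multiplicative Upper Bounds

If $C>\sqrt{T/K}$, then $T<C\sqrt{KT}$. If $C>T^{2/3}/K$, then $T<\sqrt{KC}\,T^{2/3}$. Applying Theorem 2 up to each threshold gives the following.

**Theorem 6.** *With probability at least $1-2e^{-\ell}$, HS-Greedy satisfies*

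$$R_T\le\begin{cases}\sqrt{KT}\,\max\{5\sqrt\ell,\ C\}&\text{if }\hat C=\sqrt{T/K},\\[3pt] \max\{3\sqrt{KT\ell}+2T^{2/3},\ \sqrt{KC}\,T^{2/3}\}&\text{if }\hat C=T^{2/3}/K.\end{cases}$$

*The same bounds hold for $\bar R_T$.*

With $\ell=1$ and $C\ge1$, this is the last row of Table 1. Wang et al. (2024, Theorem 11) obtain their multiplicative rates for pseudo-regret only, by model selection over $\lceil\log_2T\rceil$ learners. The first bound above improves theirs by a factor $\sqrt K$, and it uses the same input budget as Theorem 4.

**Conclusion remark.** While the optimal arm's index stays above a given level, a greedy learner collects reward at that rate, up to the head starts, the attack and one pull per arm. This observation and one maximal inequality give every gap-independent rate of Wang et al. (2024).

---

The appendices concern only the elimination algorithms. Theorems 2, 4 and 6 do not depend on them.

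## A Proof for the Lower Bound

**Proof of Proposition 1.** Here $c=K$. Let arm $1$ always pay $1$, and let every other arm always pay $1/2$. The attacker shows $0$ whenever arm $1$ is pulled. The other arms tie for the lead and are never discarded, so $n_h=2^h$ while arm $1$ is active.

Since $\Lambda=O(\log K)$, we have $8\Lambda\le K$ for large $K$. In the phase with $8K<2^h\le16K$, the elimination threshold is then less than $2(1/8+1/8)=1/2$. So arm $1$ is discarded by the end of that phase, after fewer than $2^{h+1}\le32K$ pulls. Thus $C\le32K$, and every other round costs $1/2$. Substituting $T=K^4$ and $C\le32K$ into (1) gives $O(K^3)$. ∎

## B Proof for the Gap-Dependent Upper Bound with Known Attack

**Proof of Theorem 3.** By Hoeffding's inequality, except with probability $2KTe^{-2L}\le\delta/2$, the observed sum of every arm $k$ after any $n$ pulls is within $b(n)$ of $n\mu_k$. On this event $k^*$ is never discarded, and an arm $k\ne k^*$ that survives $n$ sweeps satisfies

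$$n\Delta_k\le4b(n)\le n\Delta_k/2+8L/\Delta_k+4C.$$

Take $n$ to be one less than the arm's final pull count. Summing over arms gives

$$G:=\sum_t\Delta_{I_t}\le17\sum_{k\ne k^*}L/\Delta_k+8KC.$$

For $\delta=K/T$, the failure event adds at most $K$ to $\bar R_T=\mathbb EG$.

For the realized regret, let $\Delta=\min_{k\ne k^*}\Delta_k$. Fix an arm $j$ and put $Y_t=X_{j,t}-X_{I_t,t}-2\Delta_{I_t}$. Condition on $I_t$ and the past. If $I_t=j$, then $Y_t\le0$. Otherwise $Y_t$ lies in an interval of length $2$ and has mean $-\Delta_j-\Delta_{I_t}\le-\Delta$. In both cases $e^{2\Delta Y_t}$ has conditional mean at most $1$, by Hoeffding's lemma in the second case.

Markov's inequality now gives $\sum_tY_t\le L/(2\Delta)$ for all $j$, except with probability $Ke^{-L}\le\delta/2$. Hence $R_T\le2G+L/(2\Delta)$, and the claim follows. ∎

## C Proof for PE-WR with Unknown Attack

**Proof of Proposition 5.** Let $m$ be the phase containing round $T$. Then $K(2^m-1)<T$, so $m\le H$. Write $r_h=\sqrt{\Lambda/n_h}$ and $\nu_h=\max_{k\in\mathcal S_h}\mu_k$, and let $C_h$ be the attack spent in phase $h$.

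Apply Hoeffding's inequality conditionally on the start of each phase. Except with probability $2KHe^{-2\Lambda}\le\delta/2$, every raw empirical mean in every phase $h<m$ has error at most $r_h$. The difference of two observed means then has error at most $2r_h+C_h/n_h$. Assume this event and $C\le c$.

*Loss of the best arm.* Suppose that phase $h<m$ discards a best active arm. Comparing it with the leader, which survives, gives

$$0\le\nu_h-\nu_{h+1}<(C_h-2\hat C_h)/n_h.$$

Since $C_h\le c$, this forces $C_h>2^{H-h}\ge T/(2n_h)$. Hence $T(\nu_h-\nu_{h+1})\le2C_h^2$. Summing over phases,

$$T(\mu^*-\nu_m)\le2C^2.\tag{4}$$

*Regret against $\nu_m$.* Put $u=\sqrt{T\Lambda/K}\ge c$. An arm $k\in\mathcal S_h$ with $1\le h\le m$ survived phase $h-1$. By the elimination rule and the AM–GM inequality,

$$\nu_m-\mu_k\le\nu_{h-1}-\mu_k\le4r_{h-1}+\frac{3c}{n_{h-1}}\le\frac{2\Lambda}{u}+\frac{5u}{n_{h-1}}.$$

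Let $s_h=|\mathcal S_h|$ for $h\le m$, and let $s_{m+1}=0$. Exactly $s_h-s_{h+1}$ arms have $h$ as their last active phase. For $h=0$, each is pulled once. For $h\ge1$, each is pulled at most $\sum_{i\le h}2n_i\le4n_h=8n_{h-1}s_{h-1}/s_h$ times. Therefore

$$\sum_t(\nu_m-\mu_{I_t})\le K+\frac{2T\Lambda}{u}+40u\sum_{h=1}^m(s_h-s_{h+1})\frac{s_{h-1}}{s_h}\le83\sqrt{KT\Lambda}.\tag{5}$$

The last step holds because each summand is at most $s_{h-1}-s_{h+1}$, so the sum is at most $2K$.

*Realized regret.* Hoeffding's inequality gives $R_T\le\sum_t\Delta_{I_t}+\sqrt{2T\Lambda}$, except with probability $Ke^{-\Lambda}\le\delta/2$. Adding (4) and (5) proves the stated bound. For $\delta=K/T$, the failure event adds at most $K$ to the pseudo-regret. Finally, if $c=\sqrt{T/K}$ and $C>c$, both regrets are at most $T<KC^2$. ∎
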